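# Adversarial robustness through randomization: a short proof from the two-term mean inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pinot et al. (2019) proved that adding Exponential family or Gaussian noise to a layer of a neural network makes its output robust in Rényi divergence. Their proof, like the standard proofs in differential privacy, bounds a divergence at the noisy layer for each kind of noise and then applies the data processing inequality. We bound the output divergence directly. Both kinds of noise satisfy the same inequality between three values of their density. One use of the weighted arithmetic–geometric mean inequality for two numbers, followed by one integration, gives the theorem with its original constants, for every order and every output space. The same mean inequality reduces their bound on the adversarial generalization gap to one line.

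## 1 Introduction

A small change to the input of a neural network can change its prediction. One defense is to add noise inside the network, so that nearby inputs produce nearby output distributions. Pinot, Meunier, Araujo, Kashima, Yger, Gouy-Pailler and Atif [1] analyzed this defense. Their main theorem bounds the Rényi divergence between the two output distributions, and a second theorem turns this into a bound on the accuracy lost under attack. We derive both from the elementary inequality

$$a^w b^{1-w}\le wa+(1-w)b\qquad(a,b\ge0,\ 0\le w\le1),\tag{1}$$

where $0^0=1$. This answers two questions.

> **Q1:** Can robustness be proved for both kinds of noise at once, without first establishing the data processing inequality?

**A1:** Yes (Theorem 1). Up to a known factor, the noise density is at most a geometric mean of two of its translates. Inequality (1) makes this bound linear in the three densities, so it can be integrated against any bounded nonnegative function of the network's output. Choosing the output likelihood ratio, truncated, gives the theorem. No conditional expectation is used, and no divergence is computed at the noisy layer.

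> **Q2:** Does the bound on the loss of accuracy need a coupling of the clean and attacked predictions?

**A2:** No (Theorem 2). It suffices to discard every label except the true one and apply (1).

**Outline of the paper:** Section 2 reviews earlier proofs and credits the ideas we borrow. Section 3 fixes the definitions, and Section 4 states the theorems. Section 5 compares the proofs, and Section 6 concludes. The complete proofs are in Section B of the supplementary material.

## 2 Related works

**Proofs of robustness:** The proof in [1] has three parts. For the Exponential family, it bounds a ratio of densities, as in the analysis of the Laplace mechanism [3], and uses monotonicity of the divergence in its order. For Gaussian noise, it evaluates the Rényi integral. It then proves the data processing inequality by identifying a push-forward likelihood ratio with a conditional expectation and applying the conditional Jensen inequality, as in [4, Theorem 1]. The same division of work appears in privacy [5, 6] and in certified robustness [7]. The shortest complete proof that we know from this literature combines [4, Theorems 1 and 3], the density ratio bound, and the Gaussian computation of [5, Lemma 2.4].

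**Closest ideas:** Data processing can also be derived from a partition formula [8], or from the variational formula for $f$-divergences [9]; for the latter derivation see [10, Corollary A.2]. The variational route is the closest to ours. Our use of (1) is a form of the Young inequality behind that formula, and testing with the likelihood ratio is its standard idea. Test-function forms of Rényi bounds between translates are known as shift Harnack inequalities, introduced by F.-Y. Wang; see [11]. The third Gaussian translate that we use is the one that appears on completing the square in [1, 5]. Our contribution is to apply Young's inequality directly to three translates of the noise density, which replaces the separate parts by one argument.

**Proofs of the gap bound:** The proof in [1] draws the clean and attacked predictions independently. It bounds the gap by the probability that they differ, and estimates that probability by Jensen's inequality. The result reappears as [2, Theorem 3]. We keep from [1] the observation that divergence plus entropy is a cross-entropy.

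## 3 Definitions of risk and robustness

### 3.1 Probabilistic mappings and their risks

Let $\mathcal X$ be an input space with norm $\|\cdot\|_A$, and let $\mathcal Y$ be a measurable space. A *probabilistic mapping* $M$ assigns a probability measure $M(x)$ on $\mathcal Y$ to each $x\in\mathcal X$.

**Definition 1 (Risks).** For a finite label set $\mathcal Y$ and a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, put

$$\operatorname{Risk}(M)=\mathbb E_{(x,y)\sim\mathcal D}\big[1-M(x)_y\big],\qquad
\operatorname{Risk}_\alpha(M)=\mathbb E_{(x,y)\sim\mathcal D}\Big[\sup_{\|\tau\|_A\le\alpha}\big(1-M(x+\tau)_y\big)\Big].$$

As in [1], the integrands are taken to be measurable.

### 3.2 Rényi divergence and robustness

Let $P,Q$ have densities $p,q$ with respect to a common measure, and read $p/q$ as $\infty$ where $q=0$. For $1<\lambda<\infty$, the Rényi divergence is

$$d_{R,\lambda}(P,Q)=\frac1{\lambda-1}\log\int(p/q)^{\lambda-1}\,dP .$$

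The maximum divergence $d_{R,\infty}$ is its limit as $\lambda\to\infty$. The Kullback–Leibler divergence is $d_{R,1}(P,Q)=\int\log(p/q)\,dP$. Jensen's inequality for the logarithm gives

$$d_{R,1}(P,Q)\le d_{R,\lambda}(P,Q)\qquad(1\le\lambda\le\infty).\tag{2}$$

**Definition 2 (Robustness).** $M$ is $d_{R,\lambda}$-$(\alpha,\epsilon)$ *robust* if $d_{R,\lambda}(M(x),M(x'))\le\epsilon$ whenever $\|x-x'\|_A\le\alpha$.

This is the formulation of [2]. The definition in [1] also allows an exceptional set of inputs of probability $\gamma$, a parameter that its two theorems omit. Definition 2 implies that version with $\gamma=0$ for every $\mathcal D$. Section C.1 shows that Theorem 2 also holds when only that weaker version is assumed.

## 4 Guarantees for noise injection

### 4.1 Robustness from Exponential family and Gaussian noise

Consider a network $\phi^n\circ\dots\circ\phi^1$ with measurable layers and values in an arbitrary measurable space. Suppose that $\mathcal N_{|i}=\phi^i\circ\dots\circ\phi^1$ takes values in $\mathbb R^d$. For a random vector $X$ in $\mathbb R^d$, let $\mathcal N_X^i(x)$ be the law of

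$$\phi^n\circ\dots\circ\phi^{i+1}\big(\mathcal N_{|i}(x)+X\big).$$

**Definition 3 (Exponential family).** We write $X\sim E_F(\theta,t,k)$ if $X$ has density

$$f(z)=\exp\{\langle t(z),\theta\rangle-u(\theta)+k(z)\}$$

with respect to Lebesgue measure or a counting measure, where $u(\theta)$ normalizes $f$. Section A gives the convention for counting measures and recalls moduli of continuity.

**Definition 4 (Sensitivity).** For a norm $\|\cdot\|_B$ on $\mathbb R^d$, put

$$\Delta_\alpha^{A,B}=\sup_{\|x-x'\|_A\le\alpha}\|\mathcal N_{|i}(x)-\mathcal N_{|i}(x')\|_B .$$

We write $\Delta_\alpha^{A,2}$ when $\|\cdot\|_B$ is the Euclidean norm.

**Theorem 1 (Noise injection gives robustness; [1, Theorem 1]).** *For every $\alpha\ge0$, the mapping $\mathcal N_X^i$ is $d_{R,\lambda}$-$(\alpha,\epsilon)$ robust in each of the following cases.*

*(i) $X\sim E_F(\theta,t,k)$, where $t$ and $k$ have non-decreasing moduli of continuity $\omega_t$ and $\omega_k$; $1\le\lambda\le\infty$; and*

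$$\epsilon=\|\theta\|_2\,\omega_t(\Delta_\alpha^{A,B})+\omega_k(\Delta_\alpha^{A,B}).$$

*(ii) $X$ is a centered Gaussian vector whose covariance $\Sigma$ has least eigenvalue $\sigma_{\min}(\Sigma)>0$; $1\le\lambda<\infty$; and*

$$\epsilon=\frac{\lambda\,(\Delta_\alpha^{A,2})^2}{2\sigma_{\min}(\Sigma)}.$$

At $\lambda=\infty$, the bound in (ii) is infinite unless the sensitivity is zero, in which case the two output laws coincide.

The idea is to compare three copies of the noise. One sits at the clean representation and one at the attacked representation. The third sits at the clean representation in case (i), and on the side opposite to the attack in case (ii). Its position affects nothing afterwards, because only its total mass enters the estimate.

### 4.2 The generalization gap under attack

**Theorem 2 (Gap bound; [1, Theorem 2]).** *Let $\mathcal Y$ be finite, and let $M$ be $d_{R,\lambda}$-$(\alpha,\epsilon)$ robust for some $1\le\lambda\le\infty$. With $H(p)=-\sum_jp_j\log p_j$,*

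$$|\operatorname{Risk}_\alpha(M)-\operatorname{Risk}(M)|\le1-e^{-\epsilon}\,\mathbb E_x\big[e^{-H(M(x))}\big].$$

The idea is that the exponential of minus a cross-entropy is a product over labels of factors at most one. The factor of the true label alone gives the bound.

## 5 Comparison of the proofs

The earlier proofs are brief once their ingredients are quoted, so we compare arguments with those ingredients included.

| Task | Earlier proofs | This proof |
|---|---|---|
| Passing through the later layers | Data processing, proved by conditional expectations, a variational formula or a partition formula | Inequality (1), integrated once |
| Exponential family noise | Density ratio bound, then comparison with order $\infty$ | Density ratio bound |
| Gaussian noise | Evaluation of the Rényi integral | Cancellation of two cross terms |
| From Kullback–Leibler divergence to risk | Independent coupling, then Jensen's inequality over all labels | Inequality (1) at one label |

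Besides (1), the only general tools used are monotone convergence, which removes a truncation, and (2), which handles order one. The convexity behind data processing is still present, but only as an inequality between two numbers.

## 6 Conclusion and future works

Both theorems of [1] follow from the two-term mean inequality, and the two kinds of noise differ only in the position of an auxiliary translate. The proof needs no closed form for a divergence, so it applies to some other noise distributions without change (Section C.2). A natural next question is which choices of the auxiliary density give sharp constants beyond the Gaussian case.

---

# Supplementary Material

## A Notations and conventions

**Moduli of continuity:** The hypothesis of Theorem 1(i) says that $\omega_t,\omega_k:\mathbb R_+\to\mathbb R_+$ are non-decreasing and that, for all $z,z'$,

$$\|t(z)-t(z')\|_2\le\omega_t(\|z-z'\|_B),\qquad |k(z)-k(z')|\le\omega_k(\|z-z'\|_B).$$

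If the sensitivity is infinite, read $\omega(\infty)$ as $\sup\omega$.

**Sensitivity:** The statement in [1] writes the sensitivity of an unindexed map $\phi$. Its proof identifies this map with $\mathcal N_{|i}$, as we do in Definition 4.

**Reference measure:** We write $dz$ for the measure with respect to which $X$ has density $f$. It must be invariant under the displacements $h=\mathcal N_{|i}(x')-\mathcal N_{|i}(x)$ with $\|x-x'\|_A\le\alpha$, so that $X+h$ has density $f(z-h)$. This is automatic for Lebesgue measure. For counting measure on a countable set $G$, it means $G+h=G$.

The proof in [1] uses this invariance implicitly, and it cannot be dropped. If $G+h\ne G$, then $X$ and $X+h$ have different sets of atoms. One of the two divergences is then infinite when the later layers are the identity.

## B Main proofs

### B.1 Proof of Theorem 1

Fix $x,x'$ with $\|x-x'\|_A\le\alpha$, and put

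$$h=\mathcal N_{|i}(x')-\mathcal N_{|i}(x),\qquad g(z)=\phi^n\circ\dots\circ\phi^{i+1}(\mathcal N_{|i}(x)+z).$$

The output laws $P=\mathcal N_X^i(x)$ and $Q=\mathcal N_X^i(x')$ are the laws of $g(X)$ and $g(X+h)$. Let $p,q$ be their densities with respect to $P+Q$. First let $1<\lambda<\infty$, and write $m=\lambda-1$.

**Step 1: three values of the density.** There is a vector $v$ such that the density $f$ of $X$ satisfies

$$f(z)^\lambda\le e^{m\epsilon}f(z-h)^m f(z+v)\qquad\text{for all }z.\tag{3}$$

In case (i), take $v=0$. Then (3) holds because

$$\log\frac{f(z)}{f(z-h)}=\langle t(z)-t(z-h),\theta\rangle+k(z)-k(z-h)\le\|\theta\|_2\,\omega_t(\|h\|_B)+\omega_k(\|h\|_B)\le\epsilon.$$

In case (ii), take $v=mh$. Here $f$ is proportional to $e^{-E}$, with $E(z)=\frac12z^\top\Sigma^{-1}z$. Then (3) holds because the cross terms cancel in

$$mE(z-h)+E(z+mh)-\lambda E(z)=m\lambda E(h)\le\frac{m\lambda\|h\|_2^2}{2\sigma_{\min}(\Sigma)}\le m\epsilon.\tag{4}$$

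**Step 2: one integration.** For every $s\ge0$, inequalities (3) and (1) give

$$\lambda s^mf(z)\le\lambda\big(s^\lambda f(z-h)\big)^{m/\lambda}\big(e^{m\epsilon}f(z+v)\big)^{1/\lambda}\le m\,s^\lambda f(z-h)+e^{m\epsilon}f(z+v).$$

For $0<T<\infty$, let $r=\min(p/q,T)$, so that $rq\le p$. Substitute $s=r(g(z))$ and integrate in $z$:

$$\lambda\int r^m\,dP\le m\int r^\lambda\,dQ+e^{m\epsilon}\le m\int r^m\,dP+e^{m\epsilon}.$$

Since $r$ is bounded and $\lambda-m=1$, this says that $\int r^m\,dP\le e^{m\epsilon}$. As $T\to\infty$, monotone convergence gives $\int(p/q)^m\,dP\le e^{m\epsilon}$, that is, $d_{R,\lambda}(P,Q)\le\epsilon$.

Order $1$ follows from (2) by letting $\lambda\downarrow1$. Order $\infty$ in case (i) follows by letting $\lambda\to\infty$. ∎

### B.2 Proof of Theorem 2

For any distributions $p,q$ on $\mathcal Y$ and any label $y$, inequality (1) with $(a,b,w)=(q_y,1,p_y)$ gives

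$$e^{-d_{R,1}(p,q)-H(p)}=\prod_jq_j^{p_j}\le q_y^{p_y}\le p_yq_y+1-p_y\le1-(p_y-q_y).\tag{5}$$

Take $p=M(x)$ and $q=M(x+\tau)$ with $\|\tau\|_A\le\alpha$. By (2), $d_{R,1}(p,q)\le\epsilon$. Since $\tau=0$ is allowed,

$$0\le\sup_{\|\tau\|_A\le\alpha}\big(M(x)_y-M(x+\tau)_y\big)\le1-e^{-\epsilon}e^{-H(M(x))}.$$

The expectation of the middle term is $\operatorname{Risk}_\alpha(M)-\operatorname{Risk}(M)$. ∎

## C Additional results and discussions

Nothing in this section is used in Section B.

### C.1 On the order of the arguments of the divergence

Read literally with $\gamma=0$, the definition in [1] requires only

$$d_{R,\lambda}(M(x+\tau),M(x))\le\epsilon\qquad\text{for almost every }x\text{ and all }\|\tau\|_A\le\alpha.$$

The proof of the gap bound in [1] uses the two arguments in the opposite order. Under Definition 2 the order is immaterial. The next proposition covers the literal reading as well: using it in place of (5), for almost every $x$, proves Theorem 2 under the displayed hypothesis.

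**Proposition 1 (Reversed divergence).** *For distributions $p,q$ on a finite set and any label $y$,*

$$e^{-d_{R,1}(q,p)-H(p)}\le1-(p_y-q_y).$$

*Proof.* Put $a=p_y$ and $b=q_y$. We may assume that $a>b$ and $d_{R,1}(q,p)<\infty$, which forces $a<1$. Merge all labels other than $y$. This does not increase $H(p)$, since $p_j\le1-a$ for $j\ne y$. It does not increase $d_{R,1}(q,p)$ either, since Jensen's inequality gives

$$\sum_{j\ne y}q_j\log\frac{q_j}{p_j}\ge(1-b)\log\frac{1-b}{1-a}.$$

So we may take $p=(a,1-a)$ and $q=(b,1-b)$.

If $a+b\le1$, then $b\le\min(a,1-a)$, so $H(q)\le H(p)$. Apply (5) at the second label, with $p$ and $q$ exchanged.

If $a+b>1$, then $b>0$. The function

$$\psi(u)=\frac1u\log\frac{1+u}{1-u}=2\sum_{j\ge0}\frac{u^{2j}}{2j+1}$$

increases on $(0,1)$. With $\delta=a-b$, we obtain

$$\begin{aligned}
d_{R,1}(q,p)-d_{R,1}(p,q)&=(2-a-b)\log\frac{1-b}{1-a}-(a+b)\log\frac ab\\
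&=\delta\Big[\psi\Big(\frac\delta{2-a-b}\Big)-\psi\Big(\frac\delta{a+b}\Big)\Big]\ge0.
\end{aligned}$$

Now apply (5) at the first label. ∎

### C.2 On other noise distributions

Let $\Sigma$ be positive definite and $E(z)=\frac12z^\top\Sigma^{-1}z$. Suppose that $X$ has a positive Lebesgue density $f$ such that $\log f+E$ is convex. Since

$$z=\frac m\lambda(z-h)+\frac1\lambda(z+mh),$$

convexity and (4) give (3) with $v=mh$. The bound of Theorem 1(ii) therefore holds for this noise too. For example, standard Cauchy noise on $\mathbb R$ satisfies $(-\log f)''\le2$, so one may take $\Sigma=1/2$. Bounds of this form for Langevin diffusions, under a two-sided bound on the Hessian of the potential, appear in [11, Theorem 1.1].
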